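# UNIVERSAL FACE NUMBERS FOR OVERCONSTRAINED RANDOM LINEAR PROGRAMS WITH LIGHT-TAILED COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the program

$$P:\ \text{Max } cx \quad\text{subject to } Ax\le b,$$

with $n$ constraints and $d$ variables, where the $A_{ij}$'s and $b_i$'s are independent, symmetric and continuous. Adler and Berenguer showed that, given feasibility, the number $f_k$ of $k$-faces of the constraint set has an expected value that does not depend on the distributions.

We assume in addition that the coefficients have variance one and uniformly bounded moments of every order, and that $n/d\to\lambda\in(2,\infty)$. Given feasibility, the ratios $f_{d-m}/\binom dm$, for fixed $m$, then have an explicit nondegenerate joint limit law that depends only on $\lambda$. Moreover, with probability tending to one,

$$f_{d-m}=\binom dm\exp\big(m^{2/3}d^{o(1)}\big)\qquad\text{for all } 1\le m\le d,$$

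whereas the expected value has order $2^m\binom dm$. An example shows that the additional assumption on the coefficients cannot simply be dropped.

## INTRODUCTION

Average-case studies of the Simplex method start from a model of a random linear program, and a first question about any such model is how many faces its constraint set has. Adler and Berenguer [1, Theorem 2.2.3] answered this question in the mean. Put $\Phi(n,d)=\sum_{i=0}^d\binom ni$. For independent, symmetric and continuous coefficients, and given feasibility, they proved that

$$E f_{d-m}=2^m\binom nm\frac{\Phi(n-m,d-m)}{\Phi(n,d)}. \tag{0.1}$$

When $n/d\to\lambda>2$, this is within a constant factor of $2^m\binom dm$, the corresponding number for the $d$-cube. They left the variances open, and suggested that these have the same order as the means.

The version of (0.1) for cones is due to Cover and Efron [4]; see also May and Smith [13]. The behavior of such expectations in high dimensions is known in detail from Donoho and Tanner [5], Hug and Schneider [9], and Godland, Kabluchko and Thäle [6]. Less is known beyond expectations. Hug and Schneider [8] computed second moments of certain functionals. Kabluchko, Temesvari and Thäle [11] obtained a limit in distribution for fixed $d$ and $n\to\infty$. Kabluchko [10] obtained limit laws for face numbers when $n-d$ is fixed. These three results require the constraint normals to be rotation invariant, which for independent coefficients means Gaussian.

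We show that, asymptotically and under a moment condition, the distribution-free character of (0.1) extends to the face numbers themselves. We take coefficients of variance one with bounded moments, and let $n/d\to\lambda\in(2,\infty)$. In this range feasibility is exponentially rare. Theorem 2.3.1 gives the joint limit law of the numbers of faces of fixed codimension. In particular, the variance of the number of facets has order $d^2$, although the mean is about $2d$. Theorem 2.3.2 gives the typical size of every face number. For example, there are typically $\exp(d^{2/3+o(1)})$ vertices, so the mean of order $2^d$ is produced by rare programs.

Section 1 labels the cells of the arrangement by optimal bases, which removes the conditioning. Section 2 shows that a typical cell looks like a Euclidean ball to further constraints. Exact counts of cells then determine the law of the radius of this ball. Section 3 gives an example, satisfying the assumptions of [1] but not ours, in which the vertex estimate fails.

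## NOTATION AND DEFINITIONS

The constraint set is $X=\{x\in\mathbb R^d: Ax\le b\}$. It has $f_k$ faces of dimension $k$, and we put

$$R_m=f_{d-m}\Big/\binom dm .$$

All statements about $X$ are conditional on $X\neq\emptyset$. Limits are taken as $d\to\infty$, and *with high probability* means with probability tending to one. The letter $C$ denotes positive constants, depending at most on $\lambda$, which may change from line to line.

The Euclidean norm is $|x|$, the unit ball of $\mathbb R^r$ is $\mathbb B^r$, and $\Pi_E$ is the orthogonal projection onto $E$. The restriction of $x$ to a set $S$ of coordinates is $x_S$. The distribution function of $\chi^2_j$ is $G_j$, with $G_0=1$. The *width* of a nonzero closed cone $\mathcal K$ is

$$w(\mathcal K)=E\max\{g\cdot x: x\in\mathcal K,\ |x|=1\},$$

where the expectation is over a standard Gaussian vector $g$.

A proof ends with □. A result quoted without proof ends with ▮.

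## 1. THE RANDOM PROGRAM AND ITS CONE

### 1.0 Introduction

This section states the assumptions and the tools we quote. It then reduces questions about a feasible program to questions about a fixed set of rows of an unconditioned matrix.

### 1.1 The Coefficients

The distributions may differ from one coefficient to another and may depend on $d$. The first three assumptions are those of [1].

**Assumption 1:** The $A_{ij}$'s and $b_i$'s are independent.

**Assumption 2:** Their distribution functions are continuous.

**Assumption 3:** They are symmetric around zero.

**Assumption 4:** They have variance one. For every $s$, their $s$-th absolute moments are bounded uniformly in $i,j,d$.

**Assumption 5:** $n/d\to\lambda\in(2,\infty)$.

Put $q=1/(\lambda-1)\in(0,1)$. Since $\Phi(n,d)\sim\binom nd/(1-q)$, we have for fixed $j$

$$\frac{\Phi(n,d-j)}{\Phi(n,d)}\to q^j,\qquad \frac{\Phi(n-j,d)}{\Phi(n,d)}\to(q\lambda)^{-j}. \tag{1.1}$$

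**Lemma 1.1.1** ([1, Theorem 2.2.2 and its Corollary 1]): Under Assumptions 1–3, the $n$ hyperplanes almost surely form $\Phi(n,d)$ cells, and $P$ is feasible with probability $\Phi(n,d)/2^n$. Given feasibility, $X$ is distributed as a uniformly chosen cell of the unconditioned arrangement. ▮

We generate $X$ in this way from now on. The *rows* are the vectors $a_i=(b_i,-A_{i\cdot})\in\mathbb R^{d+1}$, with coordinates numbered $0,\dots,d$. If the chosen cell has signs $s_i$, put

$$\mathcal K=\{x: s_i\,a_i\cdot x\ge0\text{ for all }i\},\qquad \mathcal K^+=\mathcal K\cap\{x_0\ge0\}.$$

Both cones are pointed, and $X$ is their section by $x_0=1$.

Almost surely, any $d+1$ vectors among the rows, the coordinate vector $e_0$, and the auxiliary random vectors used below are linearly independent. In particular $X$ is simple. Also, $m$ rows vanish together at a nonzero point of $\mathcal K^+$ exactly when they define a $(d-m)$-face of $X$.

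**Lemma 1.1.2:** There are integers $L=L(d)$ with $(\ln d)^2\le L=d^{o(1)}$ and the following property. At the cost of changing the law of $X$ by $o(1)$ in total variation, all coefficients may be taken to lie in $[-L,L]$, while keeping Assumptions 1–3 and variance one.

*Proof:* By Assumption 4 we can choose such an $L$ with $E[a^2;|a|>L]\le d^{-3}$ for every coefficient $a$. Condition $a$ on $|a|\le L$. Then mix its law with the uniform law on $[-3,3]$, using the weight $O(d^{-3})$ that restores variance one. The law of the whole matrix changes by $O(1/d)$ in total variation. By Lemma 1.1.1, the law of $X$ changes by no more. □

We make this replacement throughout Sections 1 and 2. It does not affect limits of moments of $R_m$ for fixed $m$, because $R_m\le\binom nm/\binom dm$ is bounded. A matrix is *admissible* if its entries satisfy Assumptions 1–3, have variance one and lie in $[-L,L]$.

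### 1.2 Three Inequalities

**Lemma 1.2.1** (Talagrand [15]): If $Z$ has independent coordinates in $[-L,L]$ and $\varphi$ is convex and 1-Lipschitz, then

$$\text{Prob}\big[|\varphi(Z)-E\varphi(Z)|>t\big]\le Ce^{-t^2/(CL^2)}.\qquad ▮$$

**Corollary:** Let $G$ be admissible. Let $E$ and $F$ be fixed subspaces of its target space and its domain, of dimensions $r$ and $s$. With probability at least $1-Ce^{-t^2}$,

$$\big|\,|\Pi_EGx|-\sqrt r\,\big|\le CL(\sqrt s+t)\quad\text{for all unit }x\in F. \tag{1.2}$$

*Proof:* For a unit vector $x$, the function $G\mapsto|\Pi_EGx|$ is convex and 1-Lipschitz, with mean square $r$. By Lemma 1.2.1 its mean is $\sqrt r+O(L)$. Take a $1/4$-net of the unit sphere of $F$ with at most $9^s$ points. With the stated probability, the deviation from $\sqrt r$ on the net is at most $\Delta=CL(\sqrt s+t)$. The quadratic form $|\Pi_EGx|^2-r|x|^2$ is then at most $2(2\sqrt r\Delta+\Delta^2)$ in absolute value on the whole sphere. Hence the deviation there is at most $6\Delta$. □

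**Lemma 1.2.2** (Berry–Esseen bound, see Bentkus [2]): Let $Y_j$ be independent centered random vectors in dimension one or two, whose sum has identity covariance. The probability that the sum lies in a given convex set differs from the standard Gaussian measure of that set by at most $C\sum E|Y_j|^3$. ▮

**Lemma 1.2.3** (Gordon [7], with Gaussian concentration): Let $\Gamma$ be a standard Gaussian matrix with $j$ rows, and let $\mathcal C$ be a fixed nonzero closed cone. With probability at least $1-e^{-t^2/2}$,

$$\min_{|\theta|=1}\ \max_{x\in\mathcal C,\,|x|=1}\theta\cdot\Gamma x\ \ge\ w(\mathcal C)-\sqrt j-t.\qquad ▮$$

### 1.3 Auxiliary Objective Functions

Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^{d+1}$, independent of the rows and of the chosen cell. Put $E_j=\{g_1,\dots,g_j\}^\perp$. The rows cut $E_j$ into $2\Phi(n-1,d-j)$ cones, by Schläfli's formula (see [4]). Therefore

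$$\text{Prob}\big[\mathcal K\cap E_j\ne\{0\}\big]\le\frac{2\Phi(n,d-j)}{\Phi(n,d)}\le2\Big(\frac d{n-d}\Big)^j. \tag{1.3}$$

**Lemma 1.3.1:** The random variables $w(\mathcal K)$ form a tight sequence.

*Proof:* Let $\Gamma$ have rows $g_1,\dots,g_j$, and suppose that $\mathcal K\cap E_j=\{0\}$. Since $\mathcal K$ is pointed, the image under $\Gamma$ of the convex hull of its unit vectors misses the origin. The minimum in Lemma 1.2.3 is then negative. For a cone of width at least $\sqrt j+2$, this has probability at most $e^{-2}$. So $\text{Prob}[w(\mathcal K)\ge\sqrt j+2]$ is at most twice the right side of (1.3). □

We now label cells by optimal bases, an idea already present in [1, Theorem 2.3.1]. Put $k_0=\lfloor\ln d\rfloor$. A *candidate* is a set $B$ of $d-k$ row indices, where $0\le k\le k_0$. It determines, each up to sign, a unit vector $v_B\in E_k$ orthogonal to the rows in $B$, and a linear relation

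$$\sum_{i\in B}\alpha_ia_i=\sum_{j=1}^{k+2}\beta_jg_j,\qquad|\beta|=1. \tag{1.4}$$

All coefficients of this relation are nonzero.

**Definition:** A candidate $B$ is an *anchor* of $\mathcal K$ if one of $\pm v_B$ lies in $\mathcal K$ and the numbers $\alpha_is_i$, $i\in B$, all have the same sign. We then write $v$ for the one of $\pm v_B$ that lies in $\mathcal K$.

**Lemma 1.3.2:**

(i) With high probability $\mathcal K$ has an anchor $B$, and

$$\sum_{i\in B}|\alpha_i|\,|a_i\cdot x|\le L|x|\quad\text{for all }x\in\mathcal K. \tag{1.5}$$

(ii) Attach to each candidate an event, determined by the rows and the $g_j$, whose probability tends to one uniformly over candidates. Then with high probability this event occurs for every anchor of $\mathcal K$.

*Proof:* (i) Let $k$ be maximal with $\mathcal K\cap E_k\ne\{0\}$. By (1.3), $k\le k_0$ with high probability. The function $g_{k+1}\cdot x$ does not vanish on the convex set $(\mathcal K\cap E_k)\setminus\{0\}$, so it has a constant sign $\sigma$ there. Minimize $g_{k+2}\cdot x$ over the polytope

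$$\{x\in\mathcal K\cap E_k: g_{k+1}\cdot x=\sigma\}.$$

Exactly $d-k$ rows vanish at an optimal vertex, and by linear programming duality they form an anchor.

For $x\in\mathcal K$, the left side of (1.5) equals $|\sum_j\beta_j\,g_j\cdot x|$. By Gaussian concentration, with high probability this is at most $\sqrt{k_0+2}\,\big(w(\mathcal K)+\sqrt{\ln d}\big)|x|$ throughout $\mathcal K$. Now apply Lemma 1.3.1.

(ii) The sign of $v_B$ determines $s_l$ for $l\notin B$, and the sign of (1.4) determines $s_i$ for $i\in B$. So a candidate anchors at most four cells. There are at most $\Phi(n,d)$ candidates and exactly $\Phi(n,d)$ cells. Hence the probability that the event fails for some anchor is at most four times the largest failure probability of a fixed candidate. □

## 2. THE FACES OF A TYPICAL CELL

### 2.0 Introduction

We first study a fixed candidate. We then show that every vertex of a typical cell differs from its anchor in only $d^{2/3+o(1)}$ rows, and that the cell has nearly round projections. The face numbers follow from these two facts. Throughout, $d$ is large and

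$$h=\lceil d^{2/3}\rceil,\qquad p=L^6h,\qquad \tau=L^5d^{-1/3},\qquad M=L^{15}.$$

### 2.1 A Fixed Candidate

Fix a candidate $B$. Let $V_s$ be the set of vectors orthogonal to all but at most $s$ of the rows in $B$. All estimates in this section are uniform in $B$. The first proof adapts the device of projecting away most columns, used by Rudelson and Vershynin [14].

**Lemma 2.1.1:** With high probability,

$$|x_S|\le L^7d^{-1/6}|x|\quad\text{for all }x\in V_{2p}\text{ and }|S|\le h. \tag{2.1}$$

*Proof:* Put $H=L^{10}h$ and fix $\lfloor d/H\rfloor$ disjoint blocks of $H$ coordinates. Consider a triple $(D,S,S')$, where $D\subset B$ omits exactly $2p$ rows, $|S|\le h$, and $S'$ is a block. Let $G$ be the matrix of the rows in $D$.

The columns of $G$ outside $S\cup S'$ span a subspace of codimension at least $H-2p-k_0-1$. Using only these columns, choose a subspace $E$ of dimension $\lceil H/2\rceil$ orthogonal to them. It is independent of the column submatrices $G_S$ and $G_{S'\setminus S}$.

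Apply (1.2) to both submatrices, with $t^2=Lp$. There are at most $e^{Cp\ln d}$ triples. So with high probability, for all triples and all $y,z$,

$$|\Pi_EG_Sy|\ge\tfrac12\sqrt H\,|y|,\qquad|\Pi_EG_{S'\setminus S}z|\le CL\sqrt H\,|z|.$$

Given $x\in V_{2p}$ and $S$, choose $D$ with $Gx=0$, and choose a block with $|x_{S'}|^2\le2(H/d)|x|^2$. Then $\Pi_EG_Sx_S=-\Pi_EG_{S'\setminus S}x_{S'\setminus S}$. Hence $|x_S|\le CL\sqrt{H/d}\,|x|$, which gives (2.1). □

**Corollary:** Condition on rows in $B$ that satisfy (2.1). Let $F\subset V_{2p}$ be a subspace of dimension at most two, independent of a row $a_l$ with $l\notin B$. Then the law of $\Pi_Fa_l$ agrees with the standard Gaussian law on convex sets, up to an error $d^{-2/5}$.

*Proof:* For a unit $x\in V_{2p}$, the $h$ largest coordinates have norm at most $L^7d^{-1/6}$. Each remaining coordinate is therefore at most $L^7d^{-1/2}$ in absolute value. Thus $\sum|x_j|^3\le2L^{21}d^{-1/2}$. Apply this to an orthonormal basis of $F$, and use Lemma 1.2.2. □

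**Lemma 2.1.2:** Let $B_0$ consist of the first $h$ indices in $B$. With high probability the following hold.

(a) The set $B_1=\{i\in B:|\alpha_i|<d^{-1/3}/L\}$ has at most $h$ elements.

(b) There are vectors $z_i$, $i\in B\setminus B_0$, such that $a_l\cdot z_i=\delta_{li}$ for $l\in B\setminus B_0$, $\ |z_i|\le2h^{-1/2}$, and $|a_l\cdot z_i|\le L^2h^{-1/2}$ for $l\notin B$.

(c) For each unit $x\in V_{3h}$, at most $p$ rows outside $B$ satisfy $|a_l\cdot x|\le2\tau$.

(d) For each unit $x\in V_{3h}$ and each set $T$ of at most $p$ rows outside $B$, we have $\sum_{l\in T}(a_l\cdot x)^2\le L^4p$.

(e) Let $v=\pm v_B$. Let $x$ be a unit vector orthogonal to $d$ rows, at most $p$ of which are outside $B$. If no row has strictly opposite signs at $x$ and $v$, then $|x-v|\le L^7d^{-1/3}$.

(f) For $d^{-1/3}\le t\le1$, the number of $l\notin B$ with $|a_l\cdot v_B|\le t$ lies between $dt/2$ and $nt$.

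*Proof:* (a) Fix $i$ and $j$. Let $u$ be a unit normal to the $d$ vectors in (1.4) other than $a_i$ and $g_j$. Then $|\alpha_i||a_i\cdot u|=|\beta_j||g_j\cdot u|$. Here $g_j\cdot u$ is standard normal and independent of $a_i\cdot u$, so

$$\text{Prob}\big[|\alpha_i|\le t|\beta_j|\big]\le t\,E|a_i\cdot u|\le t.$$

Some $|\beta_j|$ is at least $(k_0+2)^{-1/2}$. Hence $E|B_1|\le(k_0+2)^{3/2}d^{2/3}/L=o(h)$.

(b) Take the basis dual to the rows of $B\setminus B_0$ within their span. Then $1/|z_i|$ is the distance from $a_i$ to the span of the other rows of $B\setminus B_0$, a subspace of codimension at least $h$. By (1.2) with $s=1$ and $t=L$, all these distances exceed $\sqrt h/2$ with high probability. The rows outside $B$ are independent of the $z_i$. By Hoeffding's inequality, each of the remaining $O(d^2)$ bounds then fails with probability at most $2e^{-L^2/8}$.

For (c)–(f), condition on the $g_j$ and on rows in $B$ that satisfy (2.1). The set $V_{3h}$ is a union of at most $d^{3h}$ subspaces of dimension at most $4h$.

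(c) The unit vectors of $V_{3h}$ have a $d^{-2}$-net of size $e^{Ch\ln d}$. Since $|a_l|\le L\sqrt{d+1}$, it suffices to treat net points with the threshold $3\tau$. By the Corollary, a row falls below this threshold with probability at most $4\tau$. So $p$ or more rows do so with probability at most $(4en\tau/p)^p\le e^{-p}$. Take a union bound over the net.

(d) Apply (1.2) with $t^2=Lp$ to each of the at most $e^{Cp\ln d}$ pairs formed by a subspace and a set $T$.

(e) There are at most $4(n+1)^{2p}$ choices of the $d$ rows and the two signs. Fix one, and condition on those rows. If $x=-v$, every further row separates the two points. Otherwise, note that the span of $x$ and $v$ lies in $V_p$. By the Corollary, each of the at least $d/2$ unused rows separates $x$ from $v$ with probability at least $|x-v|/(2\pi)-d^{-2/5}$. If $|x-v|>L^7d^{-1/3}$, the probability that none does so is at most $e^{-Lp/C}$. Take a union bound.

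(f) The Gaussian measure of $[-t,t]$ lies between $0.68t$ and $0.8t$ for $t\le1$. Use the Corollary, Hoeffding's inequality on a grid of mesh $1/d$, and monotonicity in $t$. With high probability the count differs from $n-|B|$ times this measure by $O(d^{3/5})$, uniformly in $t$. This error is $o(dt)$. □

### 2.2 The Shape of the Cell

For a point $x$, let $T(x)$ be the set of rows outside the anchor that vanish at $x$.

**Theorem 2.2.1:** With high probability $\mathcal K$ has an anchor $B$ that satisfies (2.1) and (a)–(f), and every unit vector $x$ on an extreme ray of $\mathcal K$ satisfies

$$|T(x)|\le p,\qquad|x-v|\le L^7d^{-1/3},\qquad\sum_{l\in T(x)}(a_l\cdot v)^2\le L^{25}. \tag{2.2}$$

In particular, each such $x$ lies in $V_p$, and $\mathcal K$ has at most $(n+1)^{2p}$ extreme rays.

*Proof:* By Lemmas 1.3.2, 2.1.1 and 2.1.2, we may assume (1.5), (2.1) and (a)–(f). Put $B_2=B\setminus(B_0\cup B_1)$, and put $y_i=a_i\cdot x$ for $i\in B_2$. By (1.5),

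$$\|y\|_1\le L^2d^{1/3}.$$

We replace $y$ by a sparse vector, using Maurey's empirical method (see [16]). Let $\tilde y$ be the average of $h$ independent vectors, each equal to $\|y\|_1\,\mathrm{sgn}(y_i)\,e_i$ with probability $|y_i|/\|y\|_1$. If $y=0$, take $\tilde y=0$. Put

$$\tilde x=x+\sum_{i\in B_2}(\tilde y_i-y_i)z_i .$$

By (b), we have $\|y\|_1|z_i|\le2L^2$, and $\|y\|_1|a_l\cdot z_i|\le L^4$ for $l\notin B$. Thus $E|\tilde x-x|^2\le4L^4/h=o(\tau^2)$. Also, by Hoeffding's inequality, $|a_l\cdot(\tilde x-x)|>\tau$ has probability at most $2e^{-L^2/2}$ for each $l\notin B$. So some outcome satisfies

$$|\tilde x-x|\le\tau,\qquad|a_l\cdot\tilde x|\le\tau\quad\text{for all }l\in T(x).$$

For $i\in B_2$ we have $a_i\cdot\tilde x=\tilde y_i$, and so $\tilde x\in V_{3h}$. Since $|\tilde x|\ge1/2$, property (c) gives $|T(x)|\le p$.

Exactly $d$ rows vanish at $x$, so at most $p$ rows of $B$ do not. This gives $x\in V_p$ and the count of rays. Both $x$ and $v$ lie in $\mathcal K$, so (e) gives the second bound in (2.2).

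Finally, $\tilde x-v\in V_{3h}$ has norm at most $2L^7d^{-1/3}$. By (d),

$$\Big(\sum_{l\in T(x)}(a_l\cdot v)^2\Big)^{1/2}\le L^2\sqrt p\cdot2L^7d^{-1/3}+\sqrt p\,\tau\le3L^{12}.\qquad □$$

**Definition:** A cone is *thin* if it is the positive hull of $v+Q$, where $v$ is a unit vector, $Q\subset v^\perp$ is a polytope, and:

- $\|v\|_\infty\le Md^{-1/6}$;
- $Q$ has at most $\exp(Md^{2/3})$ vertices;
- each vertex $\xi$ of $Q$ satisfies $|\xi|\le Md^{-1/3}$, and $|\xi_S|\le Md^{-1/2}$ whenever $|S|\le h$.

**Corollary:** With high probability $\mathcal K^+$ is thin, with $v$ as in Theorem 2.2.1.

*Proof:* By (2.2) and convexity, $v+\xi\in\mathcal K$ and $\xi\perp v$ imply $|\xi|\le2L^7d^{-1/3}$. Each extreme ray of $\mathcal K^+$ lies in the span of at most two extreme rays of $\mathcal K$. So there are at most $(n+1)^{4p}$ of them, and the corresponding vectors $\xi$ lie in $V_{2p}$. Apply (2.1) to these vectors and to $v$. □

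Call a random vector *standard* if its coordinates $Y$ are independent, have mean zero and variance one, and satisfy $Ee^{tY}\le e^{L^2t^2/2}$ for all $t$. A standard Gaussian vector qualifies. So does $\Gamma^{\mathsf T}\theta$, for any admissible $\Gamma$ and any unit vector $\theta$. The next proof applies Lindeberg's method to a smoothed maximum, as in Chatterjee [3].

**Lemma 2.2.1:** Uniformly over thin cones $\mathcal C$ and standard vectors $a$,

$$E\max_{\xi\in Q}a\cdot\xi=w(\mathcal C)+o(1).$$

*Proof:* Split each vertex as $\xi=\xi'+\xi''$, where $\xi'$ carries the $h$ coordinates of largest absolute value. Then $|\xi'|\le Md^{-1/2}$ and $\|\xi''\|_\infty\le Md^{-5/6}$. The maximal inequality for subgaussian variables gives

$$E\max_\xi|a\cdot\xi'|\le CLMd^{-1/2}(Md^{2/3})^{1/2}=o(1).$$

For the other part, put $\gamma=d^{13/18}$ and

$$\varphi(a)=\gamma^{-1}\ln\sum_\xi e^{\gamma\,a\cdot\xi''},$$

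the sum being over the vertices. This differs from $\max_\xi a\cdot\xi''$ by at most $Md^{2/3}/\gamma=Md^{-1/18}$. Its third derivative in the $j$-th coordinate is $\gamma^2$ times a third central moment of $\xi_j''$, so it is at most $8\gamma^2M^3d^{-5/2}$ in absolute value.

Replace the coordinates of $a$ by standard Gaussians one at a time. The first two moments agree. By Taylor's formula, $E\varphi$ changes in total by at most

$$C\,d\,L^3\gamma^2M^3d^{-5/2}=CL^3M^3d^{-1/18}=o(1).$$

Hence $E\max_Qa\cdot\xi=E\max_Qg\cdot(v+\xi)+o(1)$. Normalizing $v+\xi$ moves it by at most $M^2d^{-2/3}$. This changes the last expectation by at most $M^2d^{-2/3}E|g|=o(1)$. □

The next lemma follows Milman's proof of Dvoretzky's theorem (see [16]).

**Lemma 2.2.2:** Let $\Gamma$ be an admissible $r\times(d+1)$ matrix, with $1\le r\le d$. Let $Y$ be a fixed nonempty compact subset of $Md^{-1/3}\mathbb B^{d+1}$, and put $\psi(\theta)=\max_{\xi\in Y}\theta\cdot\Gamma\xi$. For fixed $\eta>0$ and large $d$,

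$$\text{Prob}\Big[\max_{|\theta|=1}|\psi(\theta)-E\psi(\theta)|>\eta\Big]\le d^{Cr}\exp\Big(-\frac{\eta^2d^{2/3}}{CL^2M^2}\Big).$$

*Proof:* For a unit $\theta$, the quantity $\psi(\theta)$ is a convex function of $\Gamma$ with Lipschitz constant $Md^{-1/3}$. As a function of $\theta$, it has Lipschitz constant at most $d$. Apply Lemma 1.2.1 on a $d^{-2}$-net of the unit sphere. □

Let $W\ge0$ be a random variable with

$$\text{Prob}[W>t]=e^{-\kappa t^2/2},\qquad\kappa=q^{-2}-1=\lambda(\lambda-2). \tag{2.3}$$

**Theorem 2.2.2:** The width $w(\mathcal K^+)$ converges in distribution to $W$. Moreover, let $\Gamma$ be an independent admissible matrix with a fixed number $r$ of rows. Then $\Gamma(v+Q)$ converges in distribution, in the Hausdorff metric, to $Z+W\mathbb B^r$, where $Z$ is standard Gaussian and independent of $W$.

*Proof:* We have $0\le w(\mathcal K^+)\le w(\mathcal K)$, so the widths are tight. Pass to a subsequence along which they converge in distribution to some $W'$.

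Condition on a thin $\mathcal K^+$ and on $v$. By Lemmas 2.2.1 and 2.2.2, the Hausdorff distance between $\Gamma Q$ and $w(\mathcal K^+)\mathbb B^r$ tends to zero in probability. Since $L\|v\|_\infty\to0$, Lemma 1.2.2 shows that $\Gamma v$ tends to $Z$ in distribution. Both statements are uniform over thin cones. So $\Gamma(v+Q)$ tends to $Z+W'\mathbb B^r$, with $Z$ independent of $W'$.

The event $0\in\Gamma(v+Q)$ says that the flat defined by the $r$ new rows meets $X$. This flat meets exactly $\Phi(n,d-r)$ cells. By (1.1),

$$E\,G_r(W'^2)=\text{Prob}\big[|Z|\le W'\big]=q^r\quad\text{for every }r\ge1.$$

Now $G_{2i}(2s)$ is the probability that a Poisson variable of mean $s$ is at least $i$. So a Poisson variable with random mean $W'^2/2$ is geometric with ratio $q^2$. Comparing generating functions gives

$$Ee^{-tW'^2/2}=(1+t/\kappa)^{-1}\quad\text{for }0\le t\le1.$$

Thus $W'^2/2$ is exponential with rate $\kappa$, which is (2.3). □

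### 2.3 The Number of Faces

We come to the two main theorems.

**Theorem 2.3.1:** Under Assumptions 1–5, and given feasibility, the variables $R_1,R_2,\dots$ converge to

$$\rho_m=\sum_{j=0}^m\binom mj(\lambda-1)^j\,G_j(W^2),\qquad m=1,2,\dots,$$

in finite-dimensional distributions and with all joint moments. Here $W$ is the single random variable defined by (2.3).

*Proof:* Each $R_m$ is bounded, so it suffices to prove convergence of the joint moments. Fix $m_1,\dots,m_s\ge1$, with sum $u$. The product $\prod_if_{d-m_i}$ counts the tuples $(I_1,\dots,I_s)$ of sets of rows such that $|I_i|=m_i$ and each $I_i$ defines a face. Only $O(n^{u-1})$ tuples have overlapping sets, and these are negligible.

Fix a disjoint tuple with union $U$, and return to the original program, conditioned on feasibility. Let $\Gamma$ consist of the rows in $U$. Let $v+Q$ describe the cone $\mathcal K^+$ of the other $n-u$ constraints, conditioned on their feasibility. Put

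$$O_i=\{y\in\mathbb R^U: y\ge0,\ y_{I_i}=0\}.$$

The set $I_i$ defines a face of the full program exactly when $\Gamma(v+Q)$ meets $O_i$, and this event implies feasibility. By Lemma 1.1.1 and (1.1), the ratio of the feasibility probabilities of the smaller and the full program tends to $(2/(q\lambda))^u$. So by Theorem 2.2.2, the conditional probability that all the $I_i$ define faces tends to

$$\Big(\frac2{q\lambda}\Big)^u\,\text{Prob}\big[\mathrm{dist}(Z,O_i)\le W\text{ for all }i\big]. \tag{2.4}$$

Here we used that $\mathrm{dist}(Z,O_i)=W$ has probability zero. The convergence is uniform over tuples, since Theorem 2.2.2 holds for every sequence of admissible matrices.

Write $Z^+$ and $Z^-$ for the positive and negative parts of $Z$. Then $\mathrm{dist}(Z,O_i)^2=|Z^-|^2+|Z^+_{I_i}|^2$. By (2.3), the probability in (2.4) equals

$$E\exp\Big(-\frac\kappa2|Z^-|^2-\frac\kappa2\max_i|Z^+_{I_i}|^2\Big).$$

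Split this according to the set $J$ of positive coordinates. Each negative coordinate contributes the factor $\frac12(1+\kappa)^{-1/2}=q/2$. By (2.3) again, the positive coordinates contribute $2^{-|J|}E\prod_iG_{|J\cap I_i|}(W^2)$. Summing over $J$ gives $(q/2)^uE\prod_i\rho_{m_i}$.

So (2.4) equals $\lambda^{-u}E\prod_i\rho_{m_i}$. The number of disjoint tuples is asymptotic to $\lambda^u\prod_i\binom d{m_i}$, and the result follows. □

We have $E\rho_m=2^m$, in agreement with (0.1).

**Corollary:** Under the same assumptions,

$$\frac{\mathrm{Var}\,f_{d-1}}{d^2}\ \to\ \frac{4\arctan q}{\pi q}-1>0 .$$

*Proof:* The limit is $q^{-2}E\,G_1(W^2)^2-1$, and

$$E\,G_1(W^2)^2=Ee^{-\kappa\max(Z_1^2,Z_2^2)/2}=\frac8{2\pi}\iint_{0<z_2<z_1}e^{-z_1^2/(2q^2)-z_2^2/2}\,dz=\frac{4q}\pi\arctan q .$$

Positivity follows from the strict concavity of $\arctan$ on $[0,1]$. □

**Theorem 2.3.2:** Let Assumptions 1–5 hold, and let $\varepsilon>0$. Given feasibility, with high probability

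$$\binom dm\exp\big(m^{2/3}d^{-\varepsilon}\big)\ \le\ f_{d-m}\ \le\ \binom dm\exp\big(m^{2/3}d^{\varepsilon}\big)\qquad\text{for all }1\le m\le d .$$

*Proof:* We may assume that $\varepsilon<1/2$. Since $X$ is simple and pointed, each $(d-m)$-face has at least $d-m$ facets, and each $(d-m-1)$-face lies in exactly $m+1$ faces of dimension $d-m$. Hence

$$1\le R_1\le R_2\le\dots\le R_d=f_0. \tag{2.5}$$

Take $B$ and $v$ from Theorem 2.2.1, and put $t_l=|a_l\cdot v|$ for $l\notin B$.

(i) *The upper bound.* For $m>d/2$, use (2.5) and $f_0\le(n+1)^{2p}$. Now let $m\le d/2$. A $(d-m)$-face is defined by a set $T$ of rows outside $B$, together with $m-|T|$ rows in $B$. The face contains a vertex, so (2.2) gives $\sum_{l\in T}t_l^2\le L^{25}$. Also $\binom d{m-r}\le(2m/d)^r\binom dm$. Therefore, for any $\mu>0$,

$$R_m\le e^{\mu L^{25}}\prod_{l\notin B}\Big(1+\frac{2m}de^{-\mu t_l^2}\Big).$$

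Take $\mu=m^{2/3}$. The upper bound in (f), which is trivial for $t>1$, gives

$$\sum_le^{-\mu t_l^2}\le\frac n{\sqrt\mu}\sum_{j\ge0}(j+1)e^{-j^2}\le\frac{2n}{\sqrt\mu}.$$

So $\ln R_m\le(L^{25}+C)m^{2/3}$.

(ii) *Small sets of nearby rows define faces.* Fix $\eta\in(0,1)$, and write $\Gamma_T$ for the matrix of the rows in $T$. We claim that the following holds with high probability. If $w(\mathcal K^+)\ge3\eta$, then every nonempty set $T$ of rows outside $B$ with

$$|T|\le d^{2/3-\varepsilon/2}\quad\text{and}\quad|\Gamma_Tv|\le\eta$$

defines a face of $X$.

To prove this, fix a candidate, one of the four choices of signs in the proof of Lemma 1.3.2(ii), and a set $T$ of the stated size. Let $Q_T$ consist of the $\xi\perp v$ such that $|\xi|\le Md^{-1/3}$ and $x=v+\xi$ satisfies

$$x_0\ge0,\qquad s_l\,a_l\cdot x\ge0\quad\text{for all }l\notin T.$$

The vector $v$ and the signs on $B$ depend only on the rows in $B$ and the $g_j$. Every other sign depends only on $v$ and its own row. So the convex set $Q_T$ is independent of $\Gamma_T$.

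Whenever $Q_T$ is nonempty, apply Lemma 2.2.2 to it conditionally. The failure probability is $\exp(-d^{2/3-o(1)})$, which permits a union bound over $T$ and the signs. By Lemma 1.3.2(ii), with high probability the conclusion holds at the anchor of $\mathcal K$ for all these $T$.

At this anchor we have $Q\subset Q_T$. If $w(\mathcal K^+)\ge3\eta$, Lemma 2.2.1 shows that the expectations in Lemma 2.2.2 are at least $2\eta$. Thus the support function of $\Gamma_TQ_T$ is at least $\eta$ on the unit sphere, and $\Gamma_TQ_T\supset\eta\mathbb B^{|T|}$. If $|\Gamma_Tv|\le\eta$, some $\xi\in Q_T$ has $\Gamma_T(v+\xi)=0$. Then $v+\xi$ is a nonzero point of $\mathcal K^+$ at which the rows of $T$ vanish. This proves the claim.

(iii) *The lower bound.* Suppose that $w(\mathcal K^+)\ge3\eta$ and $d^\varepsilon\le m\le d^{1-\varepsilon}$. Put $r=\lfloor m^{2/3}/L\rfloor$. By (f), at least $\eta d/(2\sqrt r)$ rows outside $B$ have $t_l\le\eta/\sqrt r$. By (ii), any $r$ of them define a face.

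That face has a vertex, at which at least $d-p$ rows of $B$ vanish. Adding any $m-r$ of these rows gives a $(d-m)$-face. Different choices give different sets of rows, and so different faces. Consequently

$$R_m\ \ge\ \Big(\frac{\eta d}{2r^{3/2}}\Big)^r\,\frac{\binom{d-p}{m-r}}{\binom dm}\ \ge\ \Big(\frac{\eta m}{4r^{3/2}}\Big)^re^{-4pm/d}.$$

Here $m/r^{3/2}\ge L^{3/2}\to\infty$, and $pm/d\le2L^6m^{2/3}d^{-\varepsilon/3}=o(r)$. So $\ln R_m\ge r\ge m^{2/3}/(2L)$ throughout this range.

For $m>d^{1-\varepsilon}$, (2.5) now gives $\ln R_m\ge d^{2(1-\varepsilon)/3-o(1)}\ge m^{2/3}d^{-\varepsilon}$.

For $m<d^\varepsilon$, it suffices by (2.5) that $\ln R_1\ge d^{-\varepsilon/3}$. This holds with high probability by Theorem 2.3.1, since $\rho_1>1$ almost surely.

The lower bound therefore fails with probability at most $\text{Prob}[W<3\eta]+o(1)$. Let $\eta$ tend to zero. □

**Corollary:** Under Assumptions 1–5, and given feasibility, $\ln\ln f_0/\ln d\to2/3$ in probability, while $Ef_0\sim(1-q)2^d$.

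*Proof:* Take $m=d$ in Theorem 2.3.2 and in (0.1). □

## 3. FINAL REMARKS

Formula (0.1) needs only Assumptions 1–3. Theorem 2.3.2 needs more, as the next example shows. Its sign patterns are those of the unions of rank-one oriented matroids of Lawrence and Weinberg [12].

**Proposition 3.1:** Under Assumption 5, there are distributions satisfying Assumptions 1–3 for which, given feasibility, $f_0\ge2^{d/5}$ with probability at least $1-q-o(1)$.

*Proof:* For $1\le i\le n$ and $0\le j\le d$, let $a_{ij}=\sigma_{ij}u_{ij}N^{ij}$. Here the $\sigma_{ij}$ are fair signs, the $u_{ij}$ are uniform on $[1,2]$, all are independent, and $N>2^{d+1}(d+1)!$. By the rearrangement inequality, every minor has the sign of its diagonal term.

For $B=\{i_1<\dots<i_d\}$, put $i_0=0$, $i_{d+1}=n+1$, and

$$\pi_j=\prod_{s=1}^j(-\sigma_{i_s,s-1}\sigma_{i_s,s}).$$

By Cramer's rule, a row $l$ with $i_j<l<i_{j+1}$ has sign $\pi_j\sigma_{lj}$ at the vertex defined by $B$. Assign to $B$ the cell at this vertex that has $s_l=\pi_j\sigma_{lj}$ for $i_j\le l<i_{j+1}$. Then $i_j$ is the first $l>i_{j-1}$ with $s_l\ne\pi_{j-1}\sigma_{l,j-1}$, so the cell determines $B$. These cells therefore form a fraction $\binom nd/\Phi(n,d)\to1-q$ of all cells.

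Call $j$ *movable* if $i_j-1>i_{j-1}$ and the product $\sigma_{i,j-1}\sigma_{ij}$ is the same for $i=i_j-1$ as for $i=i_j$. Replace $i_j$ by $i_j-1$ for any set of movable indices. No $\pi_j$ changes, so the result is a vertex of the same cell.

For a uniformly chosen $B$, the first condition holds for $(1-1/\lambda+o(1))d$ indices with high probability. At these indices the second conditions are independent, each with probability $1/2$. So with high probability more than $d/5$ indices are movable. □

Three questions are not settled here.

(1) Does Theorem 2.3.1 hold for identically distributed coefficients that have only a finite variance?

(2) How far can the factors $d^{\pm\varepsilon}$ in Theorem 2.3.2 be reduced, for all coefficients satisfying Assumptions 1–4?

(3) How fast may $n/d$ grow before the typical face numbers begin to depend on the distributions?
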